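# The largest kernel class on a metric space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\Omega,\varrho)$ be a compact metric space. We ask how large the $\varepsilon$-entropy of the unit ball of a reproducing kernel Hilbert space on $\Omega$ can be when the metric of the kernel is bounded by $\varrho$. For the supremum norm we answer this up to universal constants, for every $\Omega$ and every $\varepsilon$. The answer is the entropy of a Euclidean ellipsoid whose semi-axes are truncated majorizing measure integrals of $\Omega$. The covering numbers of $\Omega$, in which earlier bounds were expressed, do not determine it.

We deduce a necessary and sufficient condition for the rate $\mathcal O(\varepsilon^{-2})$, and the sharp dependence of the entropy on the intrinsic dimension. For $L_p(\nu)$ over a doubling space we prove a similar formula in terms of the quantization errors of $\nu$.

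## 1 Introduction and main results

Generalization bounds for kernel methods depend on the $\varepsilon$-entropy of the unit ball $B_{\mathcal H_K}$ of a reproducing kernel Hilbert space [1]. Takhanov [2] estimated this entropy through the spectrum of the kernel. One of his estimates involves no eigenvalues. It bounds the entropy in the supremum norm by a constant times $(\mathrm{Dud}/\varepsilon)^2$, where $\mathrm{Dud}$ is Dudley's integral of the domain in the metric
$$\varrho_K(x,y)=\sqrt{K(x,x)+K(y,y)-2K(x,y)}.$$
In [2, 3] this is interpreted as a bound by the intrinsic dimension of the data.

The estimate uses only an upper bound on $\varrho_K$, such as a Hölder condition, which is much easier to obtain than a spectrum. We determine everything that such a bound implies about the entropy, up to universal constants.

### 1.1 Kernels dominated by a metric

Throughout, $(\Omega,\varrho)$ is a compact metric space of diameter $D>0$, and $\nu$ is a Borel probability measure on it. We write $\mathcal H(\varepsilon,A,X)$ for the logarithm of the least number of closed $\varepsilon$-balls of $X$ that cover $A$.

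**Definition 1.** A Mercer kernel $K$ on $\Omega$ is *admissible* if $\varrho_K\le\varrho$ and $K(x,x)\le D^2$ for all $x$. With suprema over admissible kernels, put
$$\mathcal H^*_\infty(\varepsilon)=\sup_K\mathcal H(\varepsilon,B_{\mathcal H_K},C(\Omega)),\qquad \mathcal H^*_p(\varepsilon)=\sup_K\mathcal H(\varepsilon,B_{\mathcal H_K},L_p(\nu)).$$

Equivalently, $K$ is admissible if every $f\in B_{\mathcal H_K}$ is $1$-Lipschitz and bounded by $D$.

By duality of entropy [4], covering $B_{\mathcal H_K}$ in $C(\Omega)$ is equivalent to covering the absolutely convex hull of $\{K(x,\cdot)\}$ in $\mathcal H_K$. The entropy of a hull was bounded through the covering numbers of the generating set in [5–11]; see [12] for an account. The closest setting to ours is that of Hölder continuous operators into $C(\Omega)$, studied by Carl, Heinrich and Kühn [13] and by Steinwart [14]. These works give optimal rates under growth conditions on covering numbers. They cannot give a formula for each individual space (see Remark 3).

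For the related Gaussian small ball problem, Weber [15] obtained one-sided bounds by majorizing measures. Mourtada [16] recently obtained a two-sided characterization, which takes the geometry of the convex hull as its input.

**Notations.** Balls $B(x,t)$ are closed, and $\mathcal N(t)$ is the least number of balls of radius $t$ that cover $\Omega$. The norm of $L_p(\nu)$ is $\|\cdot\|_p$, and $\|\cdot\|_\infty$ is the supremum over $\Omega$. The support of a function is the set where it is nonzero. The symbols $C$, $c$ and $\lesssim$ refer to universal constants, which we do not optimize. Constants in $\asymp$ and $\mathcal O$ may depend on the space and the kernel.

### 1.2 Main results

As in [2], for a non-increasing sequence $a_N\to0$ let
$$\mathcal E(\varepsilon,\{a_N\})=\sum_{N\ge1}\log_+\frac{a_N}{\varepsilon}.$$
This function approximates the entropy of a Euclidean ellipsoid with semi-axes $a_N$. We use two of its elementary properties, where $M\in\mathbb N$:
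$$|\{N: a_N>\varepsilon\}|\le\mathcal E(\varepsilon/e,\{a_N\}),\tag{1}$$
$$\mathcal E(\varepsilon,\{a_N\})\le M\log_+\frac{a_1}{\varepsilon}+M\,\mathcal E(\varepsilon,\{a_{MN}\}).\tag{2}$$

The role of singular values will be played by
$$\tau_N=\inf_\mu\ \sup_{x\in\Omega}\int_0^\infty h_N\big(\mu(B(x,t))\big)\,dt,\qquad h_N(u)=\min\Big\{1,\ \frac1N\log_+\frac1{Nu}\Big\}^{1/2}.$$
Here $\mu$ runs over probability measures on $\Omega$, and $h_N(0)=1$. The sequence $\tau_N$ is non-increasing and bounded by $D$. Uniform measures on finite nets show that it tends to zero.

**Theorem 1.** *There is a universal constant $C$ such that, for every compact metric space and every $\varepsilon>0$,*
$$C^{-1}\,\mathcal E(C\varepsilon,\{\tau_N\})\ \le\ \mathcal H^*_\infty(\varepsilon)\ \le\ C\,\mathcal E(\varepsilon/C,\{\tau_N\}).$$

**Remark 1.** The theorem applies to any Mercer kernel $K$, with $\varrho=\varrho_K$ and points at distance zero identified. Indeed, the functions $f-f(x_0)$, $f\in B_{\mathcal H_K}$, form the unit ball of an admissible kernel. Conversely, if $K'$ is admissible, then the unit ball of $K+K'$ contains that of $K'$, and $\varrho_K\le\varrho_{K+K'}\le\sqrt2\,\varrho_K$. Thus the theorem gives the best bound that is stable under bi-Lipschitz changes of the kernel metric.

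Call $\Omega$ *homogeneous* if its isometries act transitively, and put $I_N=\int_0^\infty h_N(1/\mathcal N(t))\,dt$.

**Corollary 1.** *The upper bound of Theorem 1 holds with $I_N$ in place of $\tau_N$. If $\Omega$ is homogeneous, so does the lower bound.*

Evaluating $I_N$ gives the table below. Its rates are the known worst-case rates for convex hulls [7–9, 11]. They are therefore attained on every homogeneous space with the indicated covering numbers.

| Homogeneous $\Omega$ | $I_N$ | $\mathcal H^*_\infty(\varepsilon)$ |
|---|---|---|
| $\mathcal N(t)\asymp t^{-d}$ | $N^{-1/2-1/d}$ | $\varepsilon^{-2d/(d+2)}$ |
| $\log\mathcal N(t)\asymp t^{-\theta}$, $0<\theta<2$ | $N^{-1/2}(\log N)^{1/2-1/\theta}$ | $\varepsilon^{-2}(\log\frac1\varepsilon)^{1-2/\theta}$ |
| $\log\mathcal N(t)\asymp (t\log\frac1t)^{-2}$ | $N^{-1/2}\log\log N$ | $\varepsilon^{-2}(\log\log\frac1\varepsilon)^2$ |
| $\log\mathcal N(t)\asymp t^{-2}$ | $N^{-1/2}\log N$ | $\varepsilon^{-2}(\log\frac1\varepsilon)^2$ |
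| $\log\mathcal N(t)\asymp t^{-\theta}$, $\theta>2$ | $N^{-1/\theta}$ | $\varepsilon^{-\theta}$ |

The extremal kernel in Theorem 1 may depend on $\varepsilon$. For kernels fixed in advance we have the following criterion.

**Corollary 2.** *Let $\theta>0$. Every admissible kernel satisfies $\mathcal H(\varepsilon,B_{\mathcal H_K},C(\Omega))=\mathcal O(\varepsilon^{-\theta})$ if and only if $\sup_N N^{1/\theta}\tau_N<\infty$.*

**Remark 2.** Let $\Omega=\mathbb S^{n-1}$ with $n\ge2$, let $\varrho(x,y)=\|x-y\|^\alpha$ with $0<\alpha\le1$, and put $d=(n-1)/\alpha$. Then
$$d\,\varepsilon^{-2d/(d+2)}\lesssim\mathcal H^*_\infty(\varepsilon)\lesssim d\,\varepsilon^{-2d/(d+2)},\qquad 0<\varepsilon<c,$$
with constants independent of $n$ and $\alpha$ (Appendix B). So the linear dependence on the intrinsic dimension observed in [2] cannot be improved.

**Remark 3.** The rate $\mathcal O(\varepsilon^{-2})$, derived in [2] from the finiteness of Dudley's integral, holds for all admissible kernels exactly when $\sup_N\sqrt N\tau_N<\infty$. This condition is strictly weaker even than the finiteness of Talagrand's functional $\gamma_2(\Omega)$. It cannot be read from covering numbers: among spaces with $\log\mathcal N(t)\asymp t^{-2}$, some satisfy it and some do not (Appendix C).

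For $1\le p\le\infty$ define the quantization errors and the associated sequence by
$$q_{0,p}=D,\qquad q_{N,p}=\min_{1\le|S|\le N}\|\varrho(\cdot,S)\|_p,\qquad s_{N,p}=\frac{q_{N-1,p}}{\sqrt N}.$$
The space is *$\lambda$-doubling* if every ball is covered by $\lambda$ balls of half its radius. Compact subsets of $\mathbb R^n$ with the metric $\|x-y\|^\alpha$ are doubling.

**Theorem 2.** *Let $1\le p<\infty$. For every $\Omega$, $\nu$ and $\varepsilon$,*
$$\mathcal H^*_p(\varepsilon)\le Cp\,\mathcal E(\varepsilon/C,\{s_{N,p}\}).$$
*If $\Omega$ is $\lambda$-doubling, then also $\mathcal H^*_p(\varepsilon)\ge C^{-1}\mathcal E(C_\lambda\varepsilon,\{s_{N,p}\})$, where $C_\lambda$ depends only on $\lambda$.*

**Remark 4.** No regularity of $\nu$ is assumed, but some assumption on $\Omega$ is needed. Take a $3$-regular expander on $n$ vertices, the uniform measure and $p=2$. By the Poincaré inequality, every $1$-Lipschitz function is within bounded $L_2$-distance of a constant. Hence $\mathcal H_2^*(\varepsilon_0)=\mathcal O(\log\log n)$ for some fixed $\varepsilon_0$. However, $q_{N,2}\gtrsim\log n$ for $N\le\sqrt n$, so $\mathcal E(C\varepsilon_0,\{s_{N,2}\})$ is at least of order $\log^2n$.

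**Overview of the proofs.** The upper bounds (Sections 2 and 3) use the division into a main part and a tail from [2], with nearest-point maps in place of eigenfunctions. They rest on a known method: chaining with Šidák's inequality [17], followed by the Gaussian shift of Kuelbs and Li [18]. Li and Linde [19] applied this method to convex hulls.

The main work is the lower bound of Theorem 1. Section 4 reduces it to constructing one packing for each $N$. Section 5 finds $N$ separated trees in $\Omega$, and Section 6 turns them into a kernel.

Giving each node its own coordinate would not suffice, as Lifshits's bounds for tree operators show [20]. Gao's example [9] gains a logarithm because it is a product, so that all branches share coordinates. A general tree is not a product. We make its branches share coordinates by folding it, and we choose the functions of the packing by a random flow that adapts to the tree.

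## 2 Upper bounds for the main part

In Sections 2 and 3, $K$ is a fixed admissible kernel. Given a partition of $B_{\mathcal H_K}$, a *cell difference* is a function $g=f-f'$ with $f,f'$ in the same cell. If all cell differences have norm at most $\varepsilon$, then the $\varepsilon$-entropy is at most the logarithm of the number of cells.

For a standard Gaussian variable $\xi$, put $\beta(t)=-\log\mathbb P(|\xi|\le t)$. Then $\beta(t)\le1+\log\frac1t$ for $t\le1$, and $\beta(t)\le2e^{-t^2/2}$ for $t\ge1$.

**Lemma 1.** *Let $(x_i,y_i)$ be finitely many pairs of points, let $t_i>0$, and let $N\ge1$. There is a partition of $B_{\mathcal H_K}$ into at most $\exp(N/2+\sum_i\beta(t_i))$ cells whose cell differences satisfy*
$$|g(x_i)-g(y_i)|\le 4t_i\,\varrho(x_i,y_i)/\sqrt N\quad\text{for all } i.$$

*Proof.* Let $u_i=K(x_i,\cdot)-K(y_i,\cdot)$. Let $E$ be the span of the $u_i$, with standard Gaussian measure $\gamma$, and put
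$$U=\{z\in E:|\langle z,u_i\rangle|\le t_i\varrho(x_i,y_i)\text{ for all }i\}.$$
By Šidák's inequality [21], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $\gamma(U)\ge\exp(-\sum_i\beta(t_i))$.

Since $U$ is symmetric, $\gamma(z+U)\ge e^{-\|z\|^2/2}\gamma(U)$. So a maximal family of disjoint translates $z+U$ with $\|z\|\le\sqrt N$ has at most $e^{N/2}/\gamma(U)$ members. The corresponding sets $z+2U$ cover $\sqrt N B_E$. Assign each $f$ to one of these sets that contains the projection of $\sqrt Nf$ onto $E$. ∎

We use the following form of chaining. Given non-empty finite sets $S_0,\dots,S_J$, let $P_j$ be a Borel nearest-point map onto $S_j$. Put $\pi_j=P_j\circ\dots\circ P_J$ and $d_j(x)=\varrho(x,\pi_jx)$. The triangle inequality gives $d_j\le2d_{j+1}+\varrho(\cdot,S_j)$, so
$$d_j(x)\le\sum_{i=j}^J2^{i-j}\varrho(x,S_i).\tag{3}$$
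The pair $(\pi_{j+1}x,\pi_jx)$ takes at most $|S_{j+1}|$ values, and its two points are at distance at most $d_j(x)+d_{j+1}(x)$.

**Lemma 2.** *Let $1\le p\le\infty$, $1\le|S|\le M$ and $\|\varrho(\cdot,S)\|_p\le\sqrt M\varepsilon$. Let $P$ be a Borel nearest-point map onto $S$. There is a partition of $B_{\mathcal H_K}$ into at most $\exp\big(CM+C\mathcal E(\varepsilon,\{s_{N,p}\})\big)$ cells whose cell differences satisfy $\|g\circ P\|_p\le5\varepsilon$.*

*Proof.* We may assume $M=2^J$. Take $S_J=S$ and $P_J=P$. For $j<J$, let $S_j$ attain $q_{2^j,p}$. By (3),
$$\|d_j+d_{j+1}\|_p\le R_j:=2^{J-j+2}\max\{q_{2^j,p},\sqrt M\varepsilon\}.$$
Apply Lemma 1, with $M$ in place of $N$, to the pairs $(\pi_{j+1}x,\pi_jx)$, $j<J$. Use $t_j=2^{j-J}\sqrt M\varepsilon/R_j\le1$ at level $j$. The cell differences satisfy
$$\|g\circ P-g\circ\pi_0\|_p\le\sum_{j<J}4t_jR_j/\sqrt M\le4\varepsilon.$$
Since $q_{2^j,p}/\sqrt M\le s_{2^j,p}$, the sum of the $\beta$-terms is at most
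$$\sum_{j<J}2^{j+1}\Big(1+(J-j+1)\log4+\log_+\frac{s_{2^j,p}}{\varepsilon}\Big)\lesssim M+\mathcal E(\varepsilon,\{s_{N,p}\}).$$
Finally, $S_0$ is a single point. Refine the partition according to the value of $f$ there, using $\lceil2D/\varepsilon\rceil$ intervals of length $\varepsilon$. This respects the bound on the number of cells, because $s_{1,p}=D$. ∎

## 3 The tail part and the proofs of the upper bounds

*Proof of the upper bound in Theorem 1.* Two points at distance $D$ give $\tau_1\ge\frac D2\sqrt{\log2}\ge D/3$.

If $q_{3N-1,\infty}>2t$, there are $3N$ disjoint balls of radius $t$. For any $\mu$, one of them has measure at most $1/(3N)$, so $\tau_N\ge t/\sqrt N$. Hence $s_{3N,\infty}\le2\tau_N$, and by (2),
$$\mathcal E(\varepsilon,\{s_{N,\infty}\})\le6\,\mathcal E(\varepsilon/3,\{\tau_N\}).\tag{4}$$

If $\tau_1\le\varepsilon$, then $\mathcal H^*_\infty(3\varepsilon)=0$. Otherwise let $N$ be the first index with $\tau_N\le\varepsilon$. By (1), $N\le2\mathcal E(\varepsilon/e,\{\tau_i\})$. Choose $\mu$ for which all the integrals defining $\tau_N$ are at most $2\varepsilon$.

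Let $16^J\le N<16^{J+1}$. For $0\le j\le J$, let $r_j(x)$ be the least $r\ge0$ with $\mu(B(x,r))\ge e^{-16^j}/N$. For $t<r_j(x)$ we have $h_N(\mu(B(x,t)))\ge4^j/\sqrt N$. Summing a geometric series under the integral gives
$$\sum_{j\le J}4^jr_j(x)\le\tfrac43\sqrt N\cdot2\varepsilon\le3\sqrt N\varepsilon.$$

Let $\Omega_0$ be a finite $\varepsilon$-net. For each $j$, go through $\Omega_0$ in order of non-decreasing $r_j$, and keep $x$ if $B(x,r_j(x))$ is disjoint from the balls already kept. The resulting set $S_j$ has at most $Ne^{16^j}$ points, and $\varrho(x,S_j)\le2r_j(x)$ on $\Omega_0$. By (3), for $x\in\Omega_0$,
$$\sum_{j\le J}4^jd_j(x)\le2\sum_{i\le J}4^i\varrho(x,S_i)\le12\sqrt N\varepsilon.$$
In particular, $d_J(x)\le48\varepsilon$.

Apply Lemma 1 to the pairs $(\pi_jx,\pi_{j-1}x)$, $1\le j\le J$, with $t_j=2\cdot4^j$. The sum of the $\beta$-terms is at most $\sum_{j\ge1}2Ne^{-16^j}\le N$. For $x\in\Omega_0$, the cell differences satisfy
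$$|g(\pi_Jx)-g(\pi_0x)|\le\frac8{\sqrt N}\sum_{j=1}^J4^j\big(d_j(x)+d_{j-1}(x)\big)\lesssim\varepsilon.$$

We also have $|S_0|\le eN$ and $\|\varrho(\cdot,S_0)\|_\infty\le7\sqrt N\varepsilon$. Lemma 2 with $p=\infty$ and $M=49N$ gives a second partition, for which $|g|\le5\varepsilon$ on $S_0$.

Cell differences are $2$-Lipschitz, so those of the common refinement satisfy $\|g\|_\infty\lesssim\varepsilon$. By (4), the logarithm of the number of cells is $\lesssim\mathcal E(\varepsilon/3,\{\tau_i\})$. ∎

For finite $p$ we treat the tail as in [2].

**Proposition 3** (Dual Sudakov inequality [22]). *If $T$ is a bounded operator from a Hilbert space $H$ to a Banach space $X$, then*
$$\mathcal H(\varepsilon,TB_H,X)\lesssim\varepsilon^{-2}\sup\Big(\mathbb E\big\|\textstyle\sum_i\xi_iTe_i\big\|\Big)^2.$$
*The supremum is over finite orthonormal systems $\{e_i\}$, and the $\xi_i$ are independent standard Gaussians.*

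*Proof of the upper bound in Theorem 2.* We may assume $\varepsilon<D$. Let $M=|\{N:s_{N,p}>\varepsilon\}|\ge1$, so that $q_{M,p}\le\sqrt{M+1}\,\varepsilon$. Let $S$ attain $q_{M,p}$, let $P$ be a Borel nearest-point map onto $S$, and put $Tf=f-f\circ P$.

The Gaussian variable $\sum_i\xi_iTe_i(x)$ has variance at most $\varrho(x,S)^2$. By the Jensen inequality and Fubini's theorem, $\mathbb E\|\sum_i\xi_iTe_i\|_p\lesssim\sqrt p\,q_{M,p}$. So $TB_{\mathcal H_K}$ has $\varepsilon$-entropy $\lesssim pM$. Combining this with Lemma 2 (for $M+1$) and (1) gives $\mathcal H^*_p(7\varepsilon)\lesssim p\,\mathcal E(\varepsilon/e,\{s_{N,p}\})$. ∎

## 4 Lower bounds based on local packings

Fix $p\in[1,\infty]$. For $u>0$, say that the pair $(N,u)$ is *realized* if the unit ball of some admissible kernel contains $2^N$ functions of norm at most $u$ and at mutual distances at least $u/24$, both measured in $\|\cdot\|_p$. A realized pair remains realized when $N$ or $u$ is decreased.

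We use two standard properties of kernels.

- If $K=\sum_i\phi_i\otimes\phi_i$, then $\|\sum_iz_i\phi_i\|_{\mathcal H_K}\le\|z\|_2$.
- Let $c_l\ge0$ with $\sum_lc_l\le1$, let the $K_l$ be admissible, and let $f_l\in B_{\mathcal H_{K_l}}$. Then $K=\sum_lc_lK_l$ is admissible and $\sum_lc_lf_l\in B_{\mathcal H_K}$.

**Lemma 3.** *Let $D\ge a_1\ge a_2\ge\dots\to0$, $M\in\mathbb N$ and $\kappa\in(0,1]$. Suppose that $(N,\kappa a_{MN})$ is realized whenever $a_{MN}>0$. Then*
$$\mathcal H^*_p(\varepsilon)\gtrsim M^{-1}\mathcal E(200\varepsilon/\kappa,\{a_N\}).$$

*Proof.* For $l\ge1$ put $N_l=|\{N:\kappa a_{MN}>200^l\varepsilon\}|$. For each of the finitely many $l$ with $N_l\ge1$, take a kernel $K_l$ and a set of functions $F_l$ that realize $(N_l,200^l\varepsilon)$.

The functions $\sum_l2^{-l}f_l$, with $f_l\in F_l$, lie in the unit ball of $\sum_l2^{-l}K_l$. If $l$ is the largest index at which two choices differ, the corresponding functions are at distance at least
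$$\frac{100^l\varepsilon}{24}-2\sum_{i<l}100^i\varepsilon\ge100^l\varepsilon\Big(\frac1{24}-\frac2{99}\Big)>2\varepsilon.$$
Therefore
$$\mathcal H_p^*(\varepsilon)\ge\log2\sum_lN_l\ge\frac{\log2}{\log200}\,\mathcal E(200\varepsilon/\kappa,\{a_{MN}\}).$$
The constant kernel $D^2$ gives $\mathcal H_p^*(\varepsilon)\ge\log_+(D/\varepsilon)$. Now apply (2). ∎

All our packings are made of the $1$-Lipschitz *bumps*
$$\psi_{x,r}(y)=\min\{r,\,(2r-\varrho(x,y))_+\}.$$
For finite $p$, functions with disjoint supports are enough. The next lemma is in the spirit of the test function constructions of [23].

**Lemma 4.** *Let $\Omega$ be $\lambda$-doubling, $p<\infty$ and $q_{N,p}>0$. There are $N$ functions $\Omega\to[0,D]$ that are $1$-Lipschitz, have disjoint supports, and have $L_p(\nu)$-norm $\kappa\,q_{N,p}N^{-1/p}$, where $\kappa=(192\lambda^5)^{-1}$.*

*Proof.* Put $\eta=(\kappa q_{N,p})^p/N$. By scaling, it suffices to find $N$ such functions with $\|\cdot\|_p^p\ge\eta$. Suppose there are none. Consider only the radii $r=D2^{-j}$, $j\ge0$, and call a bump *heavy* if $\|\psi_{x,r}\|_p^p\ge\eta$. Heavy bumps have finitely many possible radii.

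Select heavy bumps with disjoint supports greedily, smallest radii first. Fewer than $N$ are selected. Let $Z$ consist of their centres and one arbitrary point. The support of any heavy $\psi_{x,r}$ meets that of a selected bump of radius at most $r$, so $\varrho(x,Z)\le4r$.

For each $r$, choose in the layer $\{8r<\varrho(\cdot,Z)\le16r\}$ a maximal set of points $y$ at mutual distances greater than $r$. None of the bumps $\psi_{y,r}$ is heavy, and
$$q_{N,p}^p\le\int\varrho(\cdot,Z)^p\,d\nu\le16^p\sum_{y,r}\|\psi_{y,r}\|_p^p.$$
On the support of $\psi_{y,r}$ we have $6r<\varrho(\cdot,Z)<18r$. So it can meet only supports of bumps with radius $r/2$, $r$ or $2r$ and centre in $B(y,6r)$. By doubling, there are at most $\chi=3\lambda^5$ of these, itself included. Hence the bumps split into $\chi$ families, each with disjoint supports.

Suppose one family had $\sum\|\psi_{y,r}\|_p^p>2N\eta$. We could then form $N$ disjoint finite groups from it, each with sum in $[\eta,2\eta)$. The sum of the bumps in a group equals their maximum, so it is $1$-Lipschitz. This contradicts our assumption.

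Thus $q_{N,p}^p\le2\chi\,16^pN\eta=2\chi(4\chi)^{-p}q_{N,p}^p$, which is impossible. ∎

*Proof of the lower bound in Theorem 2.* Suppose $s_{16N,p}>0$. Take $8N$ functions $\psi_i$ from Lemma 4. The kernel $\frac12\sum_i\psi_i\otimes\psi_i$ is admissible. Its unit ball contains $(16N)^{-1/2}\sum_iz_i\psi_i$ for every $z\in\{0,1\}^{8N}$.

These functions have $L_p$-norm at most $u=\kappa q_{8N,p}/\sqrt{16N}$, and $u\ge\kappa s_{16N,p}$. By the Varshamov–Gilbert bound, there are $2^N$ vectors $z$ at mutual Hamming distances at least $N$. The corresponding functions are at distances at least $u/8$. So $(N,\kappa s_{16N,p})$ is realized, and Lemma 3 applies. ∎

## 5 Forests in a metric space

Put $b_k=2^{2^k}$.

**Definition 2.** A *star* of radius $r\in\{2^j:j\in\mathbb Z\}$ and order $k\ge12$ is a list of points $x_\ell$, with *labels* $0\le\ell<b_k$, at mutual distances at least $8r$. Its *weight* is $r2^{k/2}$.

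A *tree* is a finite object defined recursively. It is either empty, or it consists of a root star, of some radius $r$, with a tree attached to each of its points $x_\ell$. All points of the tree attached to $x_\ell$ must lie in $B(x_\ell,r/2)$.

A *node* is a star of the tree together with one of its labels. It is a *leaf* if the attached tree is empty. A *branch* is the path from the root to a leaf, and its weight is the total weight of its stars. The *height* of a tree is the least weight of a branch, and is $0$ for the empty tree.

A node $v$ with point $x_v$, in a star of radius $r_v$, carries the bump $\psi_v=\psi_{x_v,r_v}$. For $N=2^J$ and $A>0$, an *$(N,A)$-forest* consists of $N$ trees of height at least $A$, with all orders at most $J+12$, such that bumps from different trees have disjoint supports.

We need Talagrand's partitioning theorem. It is stated in [24, Theorem 2.9.1] as a bound on $\gamma_2(T)$, which up to a universal constant dominates the majorizing measure integral below for a suitable $\mu$.

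**Proposition 4** (Talagrand). *Let $T$ be a finite metric space, and let $F\ge0$ be a monotone function on its non-empty subsets. Suppose that*
$$F\Big(\bigcup_\ell H_\ell\Big)\ge\frac{a2^{k/2}}{32}+\min_\ell F(H_\ell)$$
*whenever $k\ge1$, $a>0$, the $b_k$ points $y_\ell\in T$ are at mutual distances at least $a$, and $\emptyset\ne H_\ell\subseteq B(y_\ell,a/128)$. Then some probability measure $\mu$ on $T$ satisfies*
$$\int_0^\infty\sqrt{\log\frac1{\mu(B(x,t))}}\,dt\lesssim F(T)+\operatorname{diam}T\qquad\text{for all }x\in T.$$

Call a finite set *rich* if it contains all the points of some tree of height at least $A$. The next lemma is the classical comparison between trees and $\gamma_2$ [24, Section 3.1], adapted to Definition 2.

**Lemma 5.** *If a non-empty finite set $T$ is not rich and $\operatorname{diam}T\le A$, then it carries a probability measure for which all the integrals in Proposition 4 are $\lesssim A$.*

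*Proof.* Let $G(H)$ be the supremum of the heights of trees in $H$, and put $F(H)=G(H)+2\operatorname{diam}H$. Then $F(T)\le3A$, and it remains to check the growth condition.

Choose $x_\ell\in H_\ell$. These points are at mutual distances at least $63a/64$, and $\operatorname{diam}H_\ell\le a/64$. For $k<12$, the diameter term alone gains at least $31a/16\ge a2^{k/2}/32$. For $k\ge12$, the $x_\ell$ form a star of radius $r\in(a/32,a/16]$, and $H_\ell\subseteq B(x_\ell,r/2)$. Hence $G(\bigcup_\ell H_\ell)\ge r2^{k/2}+\min_\ell G(H_\ell)$. ∎

**Lemma 6.** *Let $M=4b_{12}$ and $N=2^J$. If $\Omega$ contains no $(N,A)$-forest, then $\tau_{MN}\lesssim A/\sqrt N$.*

*Proof.* *Nets.* Put $k^*=J+12$. For $12\le k\le k^*$, let $t_k=16A2^{-k/2}$, and let $Y_k$ be a maximal set with mutual distances greater than $t_k$. Then $|Y_k|<Nb_k$. Otherwise $Y_k$ would contain $N$ disjoint stars of order $k$ and radius in $[t_k/16,t_k/8)$, and these would form a forest.

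Let $Y=Y_{k^*}$. It is a net at scale $t_{k^*}=A/(4\sqrt N)$. Since $|Y|<Nb_{k^*}\le b_{k^*+1}$, every star in $Y$ has order at most $k^*$.

*Rich sets.* Go through the rich subsets of $Y$ in order of non-decreasing diameter. Keep $H$ if its distance from every set already kept exceeds $\operatorname{diam}H$. The bumps of a tree in $H$ are supported within distance $\frac14\operatorname{diam}H$ of $H$. So $N$ kept sets would give a forest, and fewer than $N$ are kept.

Let $Z$ consist of $Y_{12}$ and one point from each kept set. Then $|Z|\le MN/2$, and
$$\varrho(x,Z)\le3\operatorname{diam}H\quad\text{whenever }H\subseteq Y\text{ is rich and }x\in H.\tag{5}$$

*The measure.* For $y\in Y_k$ put $H_{k,y}=Y\cap B(y,t_k)$. Its diameter is at most $A/2$. If it is non-empty and not rich, let $\mu_{k,y}$ be the measure from Lemma 5. Otherwise put $\mu_{k,y}=0$. The measure
$$\frac1{MN}\sum_{z\in Z}\delta_z+\sum_{k=12}^{k^*}\frac1{Nb_k^2}\sum_{y\in Y_k}\mu_{k,y}$$
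has mass at most one. Let $\mu$ be a probability measure that dominates it.

Take $x\in Y$ and put $\Delta=\varrho(x,Z)\le t_{12}$. The function $h_{MN}(\mu(B(x,t)))$ is at most one and vanishes for $t\ge\Delta$. If $\Delta\le6t_{k^*}$, its integral is therefore $\lesssim A/\sqrt N$.

Otherwise let $k$ be the least index with $6t_k<\Delta$. Then $k>12$, so $\Delta\le6t_{k-1}\le9t_k$. Choose $y\in Y_k$ with $x\in H_{k,y}$. By (5), this set is not rich. Consequently
$$\int_0^\Delta h_{MN}\big(\mu(B(x,t))\big)\,dt\le\frac1{\sqrt N}\Big(9t_k\sqrt{2\log b_k}+\int_0^\infty\sqrt{\log\frac1{\mu_{k,y}(B(x,t))}}\,dt\Big)\lesssim\frac A{\sqrt N}.$$
Passing from a point of $Y$ to an arbitrary point of $\Omega$ adds at most $t_{k^*}$ to the integral, since $h_{MN}\le1$. ∎

## 6 Proof of the main lower bound

**Lemma 7.** *If $\Omega$ contains an $(N,A)$-forest, then $(N,cA/\sqrt N)$ is realized in the supremum norm.*

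*Proof.* *Step 1: pruning.* Delete every star whose ancestors have total weight at least $A$. A remaining star of weight at least $2A$ has no descendants, and we halve its radius until its weight lies in $[A,2A)$. The result is still a forest. All its stars have weight less than $2A$, and all its branches have weight in $[A,3A]$.

*Step 2: the bumps.* Radii fall by a factor of at least $8$ at each step of a branch. The bumps of the descendants of $v$ are thus supported in $B(x_v,3r_v/4)$, where $\psi_v=r_v$. Two nodes that do not lie on a common branch have disjoint supports. At the point of a leaf, $\psi_v$ therefore equals $r_v$ if $v$ is on the branch of that leaf, and equals $0$ otherwise.

We have
$$\sum_v\psi_v(x)\le D,\qquad\sum_v|\psi_v(x)-\psi_v(y)|\le4\varrho(x,y).\tag{6}$$
The first inequality holds because all radii are at most $D/8$.

For the second, note that the nodes with $\psi_v(x)>\psi_v(y)$ lie on one branch. The one nearest the root, say $v$, contributes at most $\varrho(x,y)$. If there are others, then $\varrho(x,x_v)\le3r_v/4$, while $\psi_v(y)<r_v$ forces $\varrho(y,x_v)>r_v$. So $\varrho(x,y)\ge r_v/4$, and the others contribute at most $r_v/7\le\varrho(x,y)$. Exchanging $x$ and $y$ completes the proof of (6).

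*Step 3: folding.* For each order $k$, divide the $N$ trees into blocks of $m_k=\min\{4^k,N\}$ trees. Put two stars in the same *class* if they have the same radius, have the same order $k$, and lie in the same block for that order. Write $r_Q$, $k_Q$ and $a_Q$ for the radius, order and weight of the stars in a class $Q$.

Let $\phi_{Q,\ell}$ be the sum of the bumps with label $\ell$ over all stars of $Q$. By (6), the kernel
$$K=\frac1{16}\sum_{Q,\ell}\phi_{Q,\ell}\otimes\phi_{Q,\ell}$$
is admissible.

*Step 4: a random flow.* Put $L=4^{12}$. Place a unit mass on the root star of each tree, and treat the classes in a fixed order of non-increasing radius. When the turn of $Q$ comes, all ancestors of its stars have been treated. Let $w_Q$ be the total mass that has reached the stars of $Q$, and set
$$n_Q=\Big\lfloor\frac{L\,w_Q\,a_Q}{2^{k_Q}A}\Big\rfloor.$$
Draw $n_Q$ labels uniformly without replacement from $\{1,\dots,b_{k_Q}-1\}$, and call this set $\Lambda_Q$. Each star of $Q$ divides its mass equally among its nodes with labels in $\Lambda_Q$. If $n_Q=0$, it sends all its mass to label $0$. A node that is not a leaf passes its mass to the star attached to it.

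A branch meets each class at most once, so $w_Q\le m_{k_Q}$. Since $L\le4^{k_Q}$, this gives
$$n_Q\le2\cdot8^{k_Q}.\tag{7}$$
In particular, the draws are possible. All the mass ends at leaves, so
$$NA\le\sum_Qw_Qa_Q\le3NA.\tag{8}$$

We claim that, for every outcome of the draws,
$$\frac{LN}4\le W:=\sum_Q2^{k_Q}n_Q\le3LN.\tag{9}$$
The upper bound follows from (8). For the lower bound, a class of order $k$ with $n_Q=0$ satisfies
$$w_Qa_Q\le\min\{2^kA/L,\ m_ka_Q\}\le\sqrt{2^km_kA\,a_Q/L}.$$
Fix $k$ and a block. The weights $a_Q$ of the corresponding classes are distinct, differ by powers of two, and are below $2A$. So their square roots sum to at most $5\sqrt A$. There are $N/m_k$ blocks, and hence
$$\sum_{Q:\,n_Q=0}w_Qa_Q\le\frac{5NA}{\sqrt L}\sum_{k=12}^{J+12}\Big(2^{-k/2}+\sqrt{2^k/N}\Big)\le\frac{5NA\cdot2^8}{2^{12}}<\frac{NA}2.$$
Now (9) follows from (8) and the inequality $\lfloor z\rfloor\ge z/2$ for $z\ge1$.

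*Step 5: the functions.* To an outcome $\omega=\{\Lambda_Q\}$ assign
$$f_\omega=\sum_Q2^{k_Q/2}\sum_{\ell\in\Lambda_Q}\phi_{Q,\ell}.$$
Then $\|f_\omega\|_{\mathcal H_K}\le4\sqrt W\le7\sqrt{LN}$. Also $0\le f_\omega\le3A$, because the bumps that are nonzero at a given point lie on one branch.

Let $\mu_\omega$ be the final distribution of mass on the points of the leaves. Its total mass is $N$. By Step 2, for $\ell\ge1$ the integral $\int\phi_{Q,\ell}\,d\mu_\omega$ equals $r_Qw_Q/n_Q$ if $\ell\in\Lambda_Q$, and equals $0$ otherwise.

Fix another outcome $\omega'=\{\Lambda_Q'\}$, and put $V=\sum_Q2^{k_Q}|\Lambda_Q\cap\Lambda'_Q|$. With $w_Q$, $n_Q$ and $W$ referring to $\omega$, we obtain
$$N\|f_\omega-f_{\omega'}\|_\infty\ge\int(f_\omega-f_{\omega'})\,d\mu_\omega=\sum_{Q:\,n_Q>0}\frac{w_Qa_Q}{n_Q}\,|\Lambda_Q\setminus\Lambda_Q'|\ge\frac AL(W-V).$$
By (9), $\|f_\omega-f_{\omega'}\|_\infty\ge A/8$ whenever $V\le LN/8$.

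*Step 6: counting.* Keep $\omega'$ fixed, and reveal the draws of a random $\omega$ one at a time. Both outcomes satisfy (7). So a draw for a class $Q$ of order $k\ge12$ lands in $\Lambda'_Q$ with conditional probability at most
$$\frac{2\cdot8^k}{b_k-2\cdot8^k}\le b_k^{-1/2}.$$
In that event it multiplies $2^{V/2}$ by $b_k^{1/2}$, and otherwise it leaves $V$ unchanged. Each draw thus multiplies $2^{V/2}$ by a factor of conditional mean at most $2$.

There are never more than $2^{-12}W\le LN/32$ draws, so $\mathbb E\,2^{V/2}\le2^{LN/32}$. By Markov's inequality,
$$\mathbb P(V>LN/8)\le2^{-LN/32}\le2^{-N}.$$
Given fewer than $2^N$ outcomes, the union bound therefore supplies another whose function is at distance at least $A/8$ from all of theirs. We obtain $2^N$ functions of supremum norm at most $3A$ and at mutual distances at least $A/8$. Dividing them by $7\sqrt{LN}$ proves the lemma. ∎

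*Proof of the lower bound in Theorem 1.* Let $M=4b_{12}$, and let $N$ be a power of two with $\tau_{MN}>0$. By Lemma 6, there is an $(N,A)$-forest with $A=c\sqrt N\tau_{MN}$. By Lemma 7, $(N,\kappa\tau_{MN})$ is realized for a universal $\kappa\in(0,1]$.

Rounding up to a power of two shows that $(N,\kappa\tau_{2MN})$ is realized for every $N$ with $\tau_{2MN}>0$. Lemma 3 finishes the proof. ∎

## Appendix A. Proofs of the corollaries

*Proof of Corollary 1.* Both $\tau_1$ and $I_1$ lie in $[D/3,D]$. By (2), it suffices to show that $\tau_{8N}\le I_N$ always, and that $I_{2N}\le4\tau_N$ for homogeneous $\Omega$.

For $j\ge0$, let $\mu_j$ be uniform on a set attaining $q_{2^jN,\infty}$, and put $\mu=\sum_j2^{-j-1}\mu_j$. Given $t>0$, take the least $j\ge0$ with $\mathcal N(t)\le2^jN$. Then $\mu(B(x,t))\ge(2\cdot4^jN)^{-1}$ for all $x$. Therefore
$$\log_+\frac1{8N\mu(B(x,t))}\le\log_+4^{j-1}\le2\log_+\frac{\mathcal N(t)}N,$$
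which gives $\tau_{8N}\le I_N$.

Now let $\Omega$ be homogeneous, with invariant probability measure $m$. All balls of radius $t$ have the same $m$-measure, and it is at most $1/\mathcal N(2t)$. For any $\mu$, Fubini's theorem gives $\int\mu(B(x,t))\,dm(x)\le1/\mathcal N(2t)$. So $\mu(B(x,t))\le2/\mathcal N(2t)$ on a set of $m$-measure at least $1/2$. Averaging over $x$ and using $h_N(2u)\ge h_{2N}(u)$, we get
$$\tau_N\ge\frac12\int_0^\infty h_{2N}\big(1/\mathcal N(2t)\big)\,dt=\frac{I_{2N}}4.\qquad∎$$

*Proof of Corollary 2.* Sufficiency follows from Theorem 1, since $\mathcal E(\varepsilon,\{N^{-1/\theta}\})=\mathcal O(\varepsilon^{-\theta})$.

If $N^{1/\theta}\tau_N$ is unbounded, then so is $\varepsilon^\theta\mathcal H_\infty^*(\varepsilon)$, by Theorem 1 and (1). Choose admissible kernels $K_l$ and radii $\varepsilon_l\le D$ with $\varepsilon_l^\theta\,\mathcal H(\varepsilon_l,B_{\mathcal H_{K_l}},C(\Omega))\ge l\,2^{l\theta}$. The unit ball of $\sum_{l\ge1}2^{-l}K_l$ contains $2^{-l}B_{\mathcal H_{K_l}}$. Its entropy at $\varepsilon=2^{-l}\varepsilon_l$ is therefore at least $l\,\varepsilon^{-\theta}$. ∎

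## Appendix B. Application I: the intrinsic dimension

For $d\ge1$ and $a>0$, the substitution $t=aN^{-1/d}u$ gives
$$\int_0^a h_N\big((t/a)^d\big)\,dt=aN^{-1/d}\int_0^1\min\Big\{1,\frac dN\log\frac1u\Big\}^{1/2}du.$$
Since $1\le d^{1/d}\le2$, this equals $a\min\{1,(d/N)^{1/2+1/d}\}$ up to universal factors. For the latter sequence, $\mathcal E(\varepsilon,\cdot)\lesssim d\,(a/\varepsilon)^{2d/(d+2)}$. By (1), the reverse inequality holds for $\varepsilon<ca$.

By Corollary 1, every space with $\mathcal N(t)\le(a/t)^d$ for $t\le a$ thus satisfies
$$\mathcal H^*_\infty(\varepsilon)\lesssim d\,(a/\varepsilon)^{2d/(d+2)}.$$
The sphere of Remark 2 is homogeneous, and volume comparison gives $(c/t)^d\le\mathcal N(t)\le(C/t)^d$ for $t\le C$. This proves both inequalities of that remark.

## Appendix C. Application II: the rate $\varepsilon^{-2}$

Let $\Omega_1=\{0\}\cup\{e_i/\sqrt{\log(i+1)}:i\ge1\}\subseteq\ell_2$. Let $\Omega_2=\{0,1\}^{\mathbb N}$, where two sequences that first differ in coordinate $i$ are at distance $i^{-1/2}$. Both spaces have $\log\mathcal N(t)\asymp t^{-2}$.

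On $\Omega_1$, give mass $1/2$ to the origin and mass proportional to $i^{-2}$ to the $i$-th point. This shows $\tau_N\lesssim N^{-1/2}$, so $\mathcal H^*_\infty(\varepsilon)\lesssim\varepsilon^{-2}$. The space $\Omega_2$ is homogeneous, so there $\mathcal H^*_\infty(\varepsilon)\asymp\varepsilon^{-2}\log^2\frac1\varepsilon$.

Finally, $\sqrt N\tau_N$ never exceeds the classical majorizing measure functional, so $\gamma_2(\Omega)<\infty$ implies $\sup_N\sqrt N\tau_N<\infty$. To see that the converse fails, put $M_1=2$, $M_{i+1}=2^{M_i}$ and $t_i=(\log M_i)^{-1/2}$. Let $\Omega_3=\prod_i\{1,\dots,M_i\}$, with distance $t_i$ between sequences that first differ in coordinate $i$.

For $t_{i+1}\le t<t_i$ we have $M_i\le\mathcal N(t)\le M_i^2$. Dudley's integral therefore diverges. Since $\Omega_3$ is homogeneous, the averaging argument of Appendix A gives $\gamma_2(\Omega_3)=\infty$. On the other hand,
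$$\sqrt N\,I_N\le\sum_{i:\,M_i^2>N}\min\{\sqrt2,\ \sqrt N\,t_i\}.$$
If $i_0$ is the first index in this sum, then $M_{i_0+1}>N$, so $\sqrt N\,t_{i_0+2}\le(\log2)^{-1/2}$. The $t_i$ decay at least geometrically, and the sum is bounded uniformly in $N$. Hence $\mathcal H_\infty^*(\varepsilon)\lesssim\varepsilon^{-2}$ on $\Omega_3$.
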